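# Optimal Weighting Bounds on the Effect of Policies: A Closed Form and a Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

When confounders are unobserved, data and a causal diagram may only bound the value of a policy. Bellot and Chiappa (2024) obtained estimable bounds by weighting outcomes with one adjustment set and one instrumental set. They proved validity and conjectured that the diagram alone cannot select the best bound. We optimize over *all* nonnegative weights that the diagram justifies. Our contributions are three-fold. (1) We derive a closed-form bound for stochastic and conditional policies with discrete or continuous covariates. It can collapse to a point while every bound of the earlier form has width exponentially close to one. (2) We give a polynomial-time criterion that is necessary and sufficient for one such formula to be optimal at every regular distribution. For every diagram with discrete covariates, the optimum is a linear program of polynomial size in the probability table, and we give conditions under which it is sharp. (3) We construct a debiased estimator whose error from selecting instrument values can only widen the interval.

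## 1 Introduction

A treatment guideline or public programme often has to be assessed before anyone has followed it. The available records come from decisions made for reasons that were only partly recorded, so the value of the new policy may not be identified. Manski and Robins [1, 2] showed that it can still be bounded.

A causal diagram narrows these bounds. For discrete variables, sharp bounds solve polynomial programs over response types [3, 4], which become linear for special diagrams [5, 6, 7]. For continuous covariates, Bellot and Chiappa [8] gave a sound algorithm that returns an inverse-probability-weighted bound, together with a double machine learning (DML) estimator. Their algorithm has no optimality guarantee. Different choices of sets give different bounds, and they conjectured that the best choice cannot be read from the graph.

This paper replaces soundness by optimality. We alternate adjustment and instrument steps any number of times, and solve for the best resulting weight in closed form (Thm. 1). Our main result, Thm. 2, determines exactly when one such formula matches the best of all valid weights at every regular distribution, and constructs that formula. This answers the question behind the conjecture for a class of bounds larger than that of [8]. Thm. 3 concerns sharpness and Thm. 4 estimation. We do not claim that weighting bounds are sharp at every distribution. Appendix A discusses related work, and Appendix B contains the proofs.

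**Preliminaries.** We use structural causal models (SCMs) with independent exogenous variables. The diagram $\mathcal G$ contains covariates $L$, finite-valued treatments $X$, and a childless outcome $Y\in[0,1]$. Covariates are not descendants of treatments; other variables are projected out. A policy assigns $x$ with probability $\pi_x=\pi(x\mid C)$, where $C\subseteq L$. Its value is $\sum_x\mathbb E[\pi_xY_x]$. Treatments that are not parents of $Y$ are omitted from the index $x$.

Weights are functions of an ancestral set $B$ with $L\subseteq B\subseteq L\cup X$. Let $\mathcal H$ be the subgraph on $B\cup\{Y\}$ with the directed edges from treatments to $Y$ deleted. Graphical notions refer to $\mathcal H$ unless stated otherwise, and each vertex is its own ancestor. Let $A=pa(Y)$. Each $Y_x$ is a function of $A$ and the exogenous parents $U_Y$ of $Y$.

Each $v\in B$ ranges over a cube or a finite set with at least two points. Densities and integrals are relative to the uniform probability measure. Let $\mathbb M$ consist of the SCMs that are compatible with $\mathcal G$, induce $P(B)$, and give each $v\in B$ a bounded density $p_v$ conditional on its parents and shared exogenous variables.

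Our positivity assumption is that $P$ is *regular*: in some $\mathcal M_0\in\mathbb M$, all $p_v$ are bounded away from zero. Suprema and infima over continuous variables are essential ones.

## 2 Weighting Bounds on the Effect of Policies

We first define the class over which we optimize. Below, $\pi\geq0$ is a bounded function of $B$ and $f$ is a bounded function of the observed variables.

**Definition 1** (Admissible weight). *A bounded function $\gamma(B)\ge0$ is admissible for $\pi$ if $\mathbb E_{\mathcal M}[\gamma Y_x]=\mathbb E_{\mathcal M}[\pi Y_x]$ for every $\mathcal M\in\mathbb M$. Put*
$$\Psi^*(\pi,f)=\sup\{\mathbb E[\gamma f]:\gamma\text{ admissible for }\pi\}.$$

Since $\mathbb M$ leaves the outcome mechanism free, we may replace $Y_x$ in this definition by an arbitrary bounded $h(A,U_Y)$.

Write $f_x^\ell=Y\mathbb 1_x(X)$ and $f_x^u=(1-Y)\mathbb 1_x(X)$. Consistency gives $f_x^\ell\le Y_x$ and $f_x^u\le1-Y_x$. Hence
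$$\sum_x\Psi^*(\pi_x,f_x^\ell)\ \le\ \sum_x\mathbb E[\pi_xY_x]\ \le\ 1-\sum_x\Psi^*(\pi_x,f^u_x).\tag{1}$$
We call (1) the *optimal weighting bounds*. The natural policy bounds of [8] use $\gamma=\pi_x$.

**Definition 2** (Schedule). *A schedule $\sigma$ is an ordering $B_1,\dots,B_k$ of $B$ and a set $I$ of marked positions such that $(Y\perp_d B_j\mid B_{<j})_{\mathcal H}$ for every $j\in I$. Marked variables are called instruments.*

The ordering need not be topological. Starting from $g_k=\mathbb E[f\mid B]$ and $c_k=\pi$, define two backward recursions:
$$\begin{aligned}
j\in I:&\quad g_{j-1}=\sup_{b_j}g_j,& c_{j-1}&=\mathbb E[c_j\mid B_{<j}],\\
j\notin I:&\quad g_{j-1}=\mathbb E[g_j\mid B_{<j}],& c_{j-1}&=\inf_{b_j}c_j.
\end{aligned}$$
Set
$$\Psi_\sigma(\pi,f)=\mathbb E[\pi f]+\sum_{j\in I}\mathbb E\big[c_j\,(g_{j-1}-g_j)\big].\tag{2}$$
This is the natural bound plus one nonnegative gain per instrument. Let
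$$\mathcal S_\sigma=\{q\in L^2(B):\ \mathbb E[q\mid B_{\le j}]=\mathbb E[q\mid B_{<j}]\text{ for all }j\in I\}.$$

**Theorem 1** (Closed form). *For every schedule,*
$$\Psi_\sigma(\pi,f)=\sup\{\mathbb E[\gamma f]:\ \gamma(B)\ge0\text{ bounded},\ \mathbb E[\gamma q]=\mathbb E[\pi q]\ \ \forall q\in\mathcal S_\sigma\}.$$
*All these weights are admissible. Thus $\Psi_\sigma\le\Psi^*$, and (1) holds with $\Psi_\sigma$ in place of $\Psi^*$.*

**Example 1** (A policy that reads a collider). Let $Z\to W\leftrightarrow Y$, $Z\to X\to Y$ and $X\leftrightarrow Y$, and let the policy depend on $W$. Conditioning on $W$ invalidates the instrument $Z$, so [8] returns the natural bound. The schedule $(Z,W)$ with $Z$ marked raises the lower bound by
$$\sum_x\Big(\inf_w\pi(x\mid w)\Big)\Big(\sup_z\mathbb E[f_x^\ell\mid z]-\mathbb E[f_x^\ell]\Big).$$

The bounds of [8] use a single block of instruments.

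**Proposition 1** (Comparison with [8]). *Let $T\subseteq B$ be a set of treatments with no ancestor among the other treatments. Let $W$ be a partial adjustment set for $T$, and let $Z$ be a partial instrumental set as in [8, Def. 3 and Alg. 1]. Then some schedule gives an interval contained in*
$$\Big[\max_z\mathbb E[Y\gamma_z],\ 1+\min_z\mathbb E[(Y-1)\gamma_z]\Big],\qquad\gamma_z=\frac{\pi(X\mid C)\,\mathbb 1_z(Z)}{P(T,Z\mid W\setminus Z,C)},$$
*at every regular $P$. So does (1).*

**Remark** (The condition on $T$). Without it, [8, Prop. 3] can fail. Take $X_1\to X_2\to Y$, $X_1\to Y$ and $X_1\leftrightarrow Y$. Let $X_1$ and $Y$ equal one hidden fair bit, and let $X_2=X_1$ with probability $0.9$. Adjusting $X_2$ by the empty set gives the lower bound $0.9$, although $\mathbb E[Y_{1,1}]=0.5$.

## 3 Graphical Criteria for Optimal Bounds

We now describe all admissible weights and decide when one schedule suffices.

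For $S\subseteq B$, let $dis(S)$ contain the vertices of $S$ joined to $Y$ by a bidirected path within $S\cup\{Y\}$. A *sink* of $D\subseteq B$ is a member with no child in $D\cup\{Y\}$. Write
$$F(D)=D\cup pa(D)\cup A,\qquad D^v=dis(D\setminus\{v\}).$$
Let $\mathcal D$ consist of $dis(B)$ and all sets obtained from it by steps $D\mapsto D^v$ with $v$ a sink of $D$.

Let $Q[S]=\mathbb E_U\prod_{v\in S}p_v$ be the c-factor of $S$ in $\mathcal M_0$. For $D\in\mathcal D$ and a sink $v$, both $Q[D]$ and $Q[D\setminus v]$ are identified from $P$ [9].

Let $\mathcal S$ be the space of functions $q$ for which there are components $q_D\in L^2(F(D))$, $D\in\mathcal D$, satisfying $q=q_{dis(B)}$ and
$$\int q_D\,Q[D]\,dv=q_{D^v}\,Q[D\setminus v]\qquad\text{for every }D\in\mathcal D\text{ and sink }v\text{ of }D.\tag{3}$$

**Proposition 2** (All admissible weights). *A bounded $\gamma\ge0$ is admissible for $\pi$ if and only if $\mathbb E[\gamma q]=\mathbb E[\pi q]$ for all $q\in\mathcal S$. If $B$ is finite-valued, then*
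$$\Psi^*(\pi,f)=\min\{\mathbb E[\pi q]:q\in\mathcal S,\ q\ge\mathbb E[f\mid B]\}.\tag{4}$$
*This linear program has size polynomial in the number of values of $B$.*

**Definition 3** (Free set). *For $S\subseteq B$, start from $dis(B)$ and apply steps $D\mapsto D^v$ with sinks $v\notin S$ for as long as possible. Call the result $cl(S)$. The set $S$ is free if $S\subseteq F(cl(S))$.*

The order of the steps is irrelevant (Lemma 2). Free sets correspond to Evans's parameterizing sets that contain $Y$ [10]. The following algorithm tests only sets of size at most two.

---

**Algorithm 1** Optimal schedule

**Input:** $\mathcal H$. **Output:** a schedule $\sigma$ and a flag.

1. Set $D=dis(B)$ and flag = true. Let $\sigma$ list $B\setminus F(D)$, all marked.
2. While $D\not\subseteq an(A)$:
   - Call $v\in D\setminus an(A)$ a *candidate* if it has no proper descendant in $D$.
   - Choose a candidate $v$ such that $\{v,u\}$ is free for every $u\in F(D)$. If there is none, choose any candidate and set flag = false.
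   - Prepend $v$ to $\sigma$, unmarked. Then prepend $F(D)\setminus(F(D^v)\cup\{v\})$, all marked.
   - Set $D=D^v$.
3. Prepend $F_0:=F(D)$, unmarked. If $\{u\}$ is not free for some $u\in F_0$, set flag = false.

---

**Theorem 2** (Complete criterion). *Alg. 1 returns a schedule in time $O(k^3(k+e))$, where $e$ is the number of edges. The following are equivalent.*

- *(a) The flag is true.*
- *(b) The returned schedule satisfies $\Psi_\sigma(\pi,f)=\Psi^*(\pi,f)$ for every regular $P$ and all $\pi,f$.*
- *(c) Some schedule satisfies $\Psi_\sigma(1,f)=\Psi^*(1,f)$ for all $f$ when $P(B)$ is uniform.*

When the flag is true, one formula chosen without data is optimal for every policy. By Prop. 1, it dominates all the choices of adjustment and instrumental sets at once, so these need not be enumerated.

When the flag is false, every schedule is strictly beaten for some $f(B)$, which the proof takes with values in $[1/8,3/8]$. Such an $f$ arises as $\mathbb E[f_x^\ell\mid B]$ whenever there is a single treatment $X$ with parents $B$ and $X\leftrightarrow Y$. Indeed, let $Y$ be a hidden fair bit, and when it equals one choose $X=x$ with probability $2f(B)$.

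We next compare (1) with bounds that need not have weighted form.

**Theorem 3** (Sharpness).

*(a) Let $B=L$ be finite-valued and $Y$ binary. Let the single treatment $X$ have at least two values, be a child of every covariate and a parent of $Y$, and have bidirected edges to $Y$ and to every covariate $v$ with $v\leftrightarrow Y$. The rest of the diagram is arbitrary. Fix a regular $P(B)$ and a positive table $\bar p(x,y\mid A)$. There is $\delta>0$ such that, if*
$$\max_{x,y,b}|P(x,y\mid b)-\bar p(x,y\mid a)|\le\delta,$$
*then for every policy, each value in the interval (1) is attained by an SCM compatible with $\mathcal G$ and $P$.*

*(b) Let $P$ be regular and generated by a member of $\mathbb M$, with discrete or continuous covariates. If the flag is true and $C\subseteq F_0$, then*
$$\Psi_\sigma(\pi_x,f_x^\ell)=\min\big\{\mathbb E[\pi_xq]:q\in\mathcal S,\ \mathbb E[f_x^\ell\mid B]\le q\le1-\mathbb E[f_x^u\mid B]\big\},$$
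*and symmetrically for the upper bound.*

Part (a) gives sharpness over SCMs for weak instruments and unrestricted treatment assignment, however many hidden causes there are. Part (b) holds at any instrument strength. It says that the closed form exhausts the constraints (3) on $\mathbb E[Y_x\mid B]$, even when they are combined with both natural bounds.

**Remark** (Cross-world inequalities). With strong instruments, the Balke–Pearl bounds [5] can be tighter than (1), because they constrain several $Y_x$ jointly. Our operators apply to such constraints too: $f\le h(A,U_Y)$ implies $\Psi^*(1,f)\le\mathbb E[h]$. For sets $O_x$ of outcome values, take $f=\mathbb 1\{Y\notin O_X\}$ and $h=\mathbb 1\{Y_x\notin O_x\text{ for some }x\}$. In the instrumental variable diagram this gives the inequalities of [11]. In other diagrams it gives their optimally weighted versions.

## 4 Estimation of the Bounds

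Fix a schedule with finite-valued instruments, and assume that the policy does not read them. Other covariates may be continuous. Then the $c_j$ are known, as are $a_j:=c_j-c_{j-1}\ge0$ for $j\notin I$. One can enforce the assumption on the policy by adding edges $C\to Y$ before running Alg. 1, possibly widening the bounds.

**Definition 4** (DML estimator). *Split $n$ independent observations into a fixed number of equal folds. On the complement of each fold, fit $\hat g_j$ for $g_j$ and $\hat e_j$ for $e_j=P(B_j\mid B_{<j})$, for $j\in I$. Let $\hat d_j(B_{<j})$ maximize $\hat g_j$ over $b_j$, with maximum $\hat\mu_j$. Put $\hat\gamma_0=c_0$ and*
$$\hat\gamma_j=\hat\gamma_{j-1}\,\frac{\mathbb 1\{B_j=\hat d_j\}}{\hat e_j}\quad(j\in I),\qquad\hat\gamma_j=\hat\gamma_{j-1}+a_j\quad(j\notin I).$$
*The estimator $\hat T$ is the held-out average of*
$$\hat\varphi=\hat\gamma_kf+\sum_{j\in I}(\hat\gamma_{j-1}-\hat\gamma_j)\,\hat\mu_j.$$

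Each $\hat g_j$ requires one regression on $B_{\le j}$. The response is the next instrument's $\hat\mu$, or $f$ if $j$ is the last instrument.

**Theorem 4** (Error rates). *Suppose $f,\hat g_j\in[0,1]$ and the $\hat e_j$ are uniformly bounded away from zero. Let $\epsilon_g$ and $\epsilon_e$ be the largest $L^2(P)$ errors of the $\hat g_j$ and the $\hat e_j$. Then*
$$\hat T-\Psi_\sigma(\pi,f)=O_P(n^{-1/2})+O(\epsilon_e\epsilon_g)-\Delta,\qquad0\le\Delta=O(\epsilon_g).$$
*If $P\big(0<g_{j-1}-g_j(B_{<j},b)\le t\big)=O(t^\alpha)$ for all $j\in I$ and values $b$, with $\alpha>0$, then*
$$\Delta=O\big(\epsilon_g^{2(1+\alpha)/(2+\alpha)}\big).$$
*If the maximizers are almost surely unique, the fits are consistent, and $\epsilon_e\epsilon_g+\Delta=o_P(n^{-1/2})$, then $\sqrt n(\hat T-\Psi_\sigma)$ is asymptotically centred normal.*

The tighter bounds thus keep the product-form remainder of [8, Prop. 8]. The additional term $\Delta$ lowers the lower bound in (1) and raises the upper bound.

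## 5 Exact Comparisons

In both examples, every covariate points to a binary $X$, with $X\to Y$ and $X\leftrightarrow Y$. The covariates $B$ and the outcome are independent fair bits. The target is $\mathbb E[Y_1]$.

**Example 2** (Exponential separation). Order the covariates as $W_1,Z_1,\dots,W_m,Z_m$. Include every forward directed edge and the edges $W_i\leftrightarrow Y$. Alg. 1 returns this order with the $Z_i$ marked and a true flag. Suppose $X=1$ exactly when $Z_i=W_i$ for all $i$. The recursion selects $z_i=w_i$, and both bounds equal $1/2$.

Now consider any single-block weight $\gamma(Z,W)\ge0$ with $\mathbb E[\gamma\mid W]=1$, where $Y\perp_dZ\mid W$. This covers [8] and also allows the instrument value to depend on $W$. The case $Z=\emptyset$ gives width $1-2^{-m}$.

Otherwise, $Z$ contains no $W_j$. Let $Z_i$ be its first member. For $j>i$, the path $Z_i\to W_j\leftrightarrow Y$ forces $W_j\notin W$, so integrating out $W_j$ contributes a factor $1/2$ to $\mathbb E[\gamma X]$. Each pair $j<i$ contributes another factor $1/2$, since $\mathbb E[\gamma\mid B\setminus Z]=1$. Thus $\mathbb E[\gamma X]\le2^{1-m}$. Even the intersection of all these intervals has width at least $1-2^{1-m}$.

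**Example 3** (A weight beyond every schedule). Take $Z_i\to W_i\leftrightarrow Y$ for $i=1,2,3$. The flag is false. Let
$$\omega(w)=\big((1-w_2)w_3,\ (1-w_3)w_1,\ (1-w_1)w_2\big).$$
This function is due to Araújo and Feix. For any three maps $w_i=\alpha_i(z_i)$, the equation $z=\omega(w)$ has exactly one solution [12]. Conditioning on all exogenous variables except those of $Z$ therefore shows that $\gamma=8\cdot\mathbb 1\{Z=\omega(W)\}$ is admissible. If $X=\mathbb 1\{Z=\omega(W)\}$, then (1) is the point $1/2$.

Every schedule leaves width at least $1/4$. Under its optimal weights (B.1), the unmarked variables, which include all $W_i$, remain independent fair bits. If some $Z_i$ is unmarked, $X=1$ has weighted probability at most $1/2$. Otherwise each $Z_i$ precedes $W_i$, so the first variable is some $Z_i$. It matches $\omega_i(W)$ with probability at most $3/4$.

## 6 Conclusions

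A causal diagram determines whether one adjustment-and-instrument formula always gives the best weighting bound. This can be decided in polynomial time, and the formula can be estimated by successive regressions. When no such formula exists, a linear program gives the optimum for discrete covariates. Two problems remain: estimating that optimum with continuous covariates, and using covariates affected by treatment.

## A Related Work and Cited Results

**Partial identification.** Maximizing over an instrument goes back to [1], and graphical inequalities of this kind appear in [13, 14]. Levis et al. [15] optimize within covariate strata for one instrument. Backward induction has been used for bounds with time-varying treatments [16, 17]. Here it runs over the covariates of a single decision, in an order that must be found.

Bellot [7] characterizes when sharp discrete bounds equal a reduced linear program, for components with at most two hidden causes. Thm. 3(a) allows any number of hidden causes but is local in $P$. Kim et al. [18] study uniform optimality of adjustment sets for the variance of an identified effect.

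**Techniques.** The constraints (3) are those of Tian and Pearl [9]. Lemma 1 adapts the perturbation and symmetric-difference ideas behind Evans's theorem that these constraints are complete [10]. The martingale in the proof of Thm. 1 is related to duality for dynamic programs [19]. Functions such as $\omega$ are connected to Bell scenarios in [20]. Thm. 4 applies established cross-fitting and margin arguments [15, 21, 22] to (2).

We use the soundness and graphoid properties of d-separation, and the following facts.

- **(F1)** [9] Let $D$ be a union of c-components of the subgraph on $S$, with $Q[S]>0$. In a topological order, $Q[D]=\prod_{v\in D}Q[S_{\le v}]/Q[S_{<v}]$. Each numerator and denominator is obtained by integrating the later variables out of $Q[S]$.
- **(F2)** [23] If $S\subseteq B$ is ancestral and contains $A$, then $F(dis(S))$ d-separates $Y$ from the rest of $S$.
- **(F3)** [24] No set d-separates the endpoints of a path whose interior vertices are all colliders and ancestors of an endpoint.

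## B Proofs

### B.1 Proofs for Sec. 2

**Proof of Thm. 1.** By d-separation, $\mathbb E_{\mathcal M}[h\mid B]\in\mathcal S_\sigma$ for all $\mathcal M\in\mathbb M$ and bounded $h(A,U_Y)$. So the stated weights are admissible.

Put $a_j=c_j-c_{j-1}\ge0$ for $j\notin I$. Telescoping $\mathbb E[c_jg_j]$ rewrites (2) as
$$\Psi_\sigma=c_0g_0+\sum_{j\notin I}\mathbb E[a_jg_j].\tag{5}$$

Fix $\eta>0$. For bounded $s(B_{<j})\ge0$ and $t(B_{\le j})$, there is a bounded *selector* $\rho(B_{\le j})\ge0$ with
$$\mathbb E[\rho\mid B_{<j}]=1,\qquad\mathbb E[s\rho t]\ge\mathbb E[s\sup_{b_j}t]-\eta.$$
To obtain it, normalize the indicator of $\{t>\sup_{b_j}t-\eta'\}$ wherever that event has conditional probability at least $\eta''$, and use $1$ elsewhere. Then take $\eta'$ and $\eta''$ small, in that order.

*The supremum is at least $\Psi_\sigma$.* Set $\gamma_0=c_0$. For $j\notin I$, let $\gamma_j=\gamma_{j-1}+a_j$. For $j\in I$, let $\gamma_j=\gamma_{j-1}\rho_j$, where $\rho_j$ is a selector for $(s,t)=(\gamma_{j-1},g_j)$.

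Take $q\in\mathcal S_\sigma$ and write $q_j=\mathbb E[q\mid B_{\le j}]$. At both kinds of step,
$$\mathbb E[(\gamma_j-c_j)q_j]=\mathbb E[(\gamma_{j-1}-c_{j-1})q_{j-1}].$$
Hence $\mathbb E[\gamma_kq]=\mathbb E[\pi q]$. Telescoping $\mathbb E[\gamma_jg_j]$ and using (5) gives $\mathbb E[\gamma_kf]\ge\Psi_\sigma-k\eta$.

*The supremum is at most $\Psi_\sigma$.* Set $s_0=0$. For $j\in I$, let $s_j=s_{j-1}+g_{j-1}-g_j$. For $j\notin I$, let $s_j=s_{j-1}\rho_j$, where $\rho_j$ is a selector for $(s_{j-1},-c_j)$.

All $s_j$ are nonnegative, and $g_j+s_j$ is a martingale that does not move at marked positions. Thus $q=g_k+s_k$ belongs to $\mathcal S_\sigma$ and dominates $g_k$. Telescoping gives
$$\mathbb E[c_ks_k]\le\sum_{j\in I}\mathbb E[c_j(g_{j-1}-g_j)]+k\eta.$$
Every weight in the theorem therefore satisfies $\mathbb E[\gamma f]\le\mathbb E[\gamma q]=\mathbb E[\pi q]\le\Psi_\sigma+k\eta$. ∎

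**Proof of Prop. 1.** Let $X'$ be the treatments outside $T$, and let $W'=W\setminus Z$. The conditions of [8] give two separations:

- $Y\perp_dT\mid W,C,X'$, after applying the policy to $X'$ and deleting the edges out of $T$;
- $Y\perp_dZ\mid W',T,C$, after deleting the edges into $X'$.

Every vertex of an open path is an ancestor of an endpoint or of the conditioning set. In $\mathcal H$, no member of $X'$ is an ancestor of $Y$, $T$ or a covariate. So a path violating $Y\perp_dT\mid W,C$ or $Y\perp_dZ\mid W',T,C$ in $\mathcal H$ avoids $X'$, as do the directed paths that open its colliders.

In the first case, we may assume that the path meets $T$ only at its endpoint. It does not begin with an edge out of $T$, since all descendants of $T$ in $\mathcal H$ are treatments. Either path would thus violate the corresponding condition of [8].

Both separations therefore hold in $\mathcal H$. Intersection and contraction give $Y\perp_d(T,Z)\mid W',C$. List $C,W'$ first, then $T,Z$ marked, then the rest unmarked. This is a schedule by weak union, and
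$$\Psi_\sigma(\pi_x,f)=\mathbb E\Big[\pi_x\max_{t,z}\mathbb E[f\mid C,W',t,z]\Big].$$
For $f=f_x^\ell$ or $f_x^u$, evaluate at a fixed $z$ and at the value $t$ specified by $x$. Summing over $x$ proves the claim. ∎

### B.2 Proofs for Sec. 3

For $E\in\mathcal D$, let $\mathcal K_E$ consist of the $r\in L^2(F(E))$ that integrate to zero over each sink of $E$. For $r\in\mathcal K_E$, define the family
$$[r]_D=\begin{cases}r\,Q[D\setminus E]/Q[D],&E\subseteq D,\\0,&\text{otherwise.}\end{cases}$$
All $Q[S]$ are bounded above and away from zero. By (3), each component $q_D$ is a bounded linear function of $q$, and $\mathcal S$ is closed. We identify $q$ with its family.

**Lemma 1.**

- *(i) $\mathcal S$ consists exactly of the sums $\sum_{E\in\mathcal D}[r_E]$ with $r_E\in\mathcal K_E$.*
- *(ii) The functions $\mathbb E_{\mathcal M}[h(A,U_Y)\mid B]$, with $\mathcal M\in\mathbb M$ and $h$ bounded, span a dense subspace of $\mathcal S$.*
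- *(iii) If $B$ is finite-valued, one $\mathcal M$ yields every member of $\mathcal S$ as $h$ varies.*

*Proof. Step 1: the constraints hold.* For $\mathcal M\in\mathbb M$, put $Q^{\mathcal M}_h[S]=\mathbb E_U[h\prod_{v\in S}p_v]$. Integrating over a sink removes it from $S$. Independence of the exogenous variables gives
$$Q^{\mathcal M}_h[S]=Q^{\mathcal M}_h[dis(S)]\;Q^{\mathcal M}_1[S\setminus dis(S)].\tag{6}$$
By (F1) and induction, $Q_1^{\mathcal M}=Q$ on the sets $D$ and $D\setminus v$ appearing in (3). Hence $q_D=Q^{\mathcal M}_h[D]/Q[D]$ satisfies (3), and $q=\mathbb E_{\mathcal M}[h\mid B]$.

*Step 2: products are realized.* Consider finitely many bounded real products
$$r_\tau=h_\tau(A)\prod_{v\in E_\tau}\phi_{\tau v}(v,pa(v)),\qquad E_\tau\in\mathcal D,\quad\int\phi_{\tau v}\,dv=0.$$
For each $\tau$, choose a bidirected spanning tree of $E_\tau\cup\{Y\}$. Give each of its edges a new independent fair sign, shared by the two endpoints. Let $s_{\tau v}$ be the product of the signs of this tree at $v$. In $\mathcal M_0$, replace $p_v$ by
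$$p_v+\varepsilon\sum_{\tau:\,v\in E_\tau}\phi_{\tau v}\,s_{\tau v}.$$
For small $\varepsilon>0$ these are densities. They define a model $\mathcal M$ compatible with $\mathcal G$.

Expand their product over $v\in S$. A term survives averaging over the signs only if every tree edge has both or neither of its endpoints contributing that edge's sign. Each tree is connected and contains $Y$. Thus only the unperturbed term survives when $h=1$. This gives $Q_1^{\mathcal M}[S]=Q[S]$ and $\mathcal M\in\mathbb M$.

For $h=\varepsilon^{-|E_\tau|}h_\tau s_{\tau Y}$, a surviving term must use all of tree $\tau$ and none of the others. Hence
$$Q_h^{\mathcal M}[S]=\mathbb 1\{E_\tau\subseteq S\}\,r_\tau\,Q[S\setminus E_\tau].$$
So this one model realizes all the $[r_\tau]$ and their linear combinations.

*Step 3: products span densely.* Identify each state space with a finite cyclic group or a torus. The complexification of $\mathcal K_E$ has an orthonormal basis of characters $\prod_{u\in F(E)}\chi_u$ with $\chi_u$ nontrivial at every sink. Distribute the factors as follows.

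- A sink $u$ keeps $\chi_u$.
- Any other $u\in E$ keeps some nontrivial character $\chi'_u$ and passes $\chi_u/\chi'_u$ to a child in $E\cup\{Y\}$.
- Each $u\in F(E)\setminus E$ passes $\chi_u$ to such a child.

The result is a complex product of the form in Step 2. Expanding into real and imaginary parts shows that the real products span a dense subspace of $\mathcal K_E$. Hence every $[r]$ lies in the closed span of the conditional expectations, and so in $\mathcal S$.

*Step 4: nothing else remains.* Order $\mathcal D$ by increasing size. For nonzero $q\in\mathcal S$, let $E$ be the first set with $q_E\ne0$. By (3), $r=q_EQ[E]\in\mathcal K_E$. Subtracting $[r]$ removes this component and leaves the earlier ones zero. Iteration proves (i) and (ii). In finite dimension finitely many products suffice, which proves (iii). ∎

**Proof of Prop. 2.** The first claim follows from Lemma 1(ii). Equation (4) is linear programming duality; the program is feasible because $\mathcal S$ contains the constants. If $B$ has $N$ values, then $|\mathcal D|\le2^k\le N$. So there are at most $N^2$ variables and $O(kN^2)$ constraints. ∎

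Call $E\subseteq B$ *$S$-rooted* if $E=dis(E)$ and all its sinks lie in $S$. Such a set is contained in $an(S\cup A)$.

**Lemma 2.** *The set $cl(S)$ is the largest $S$-rooted set. Unions of free sets are free. If $D\in\mathcal D$ and $S\subseteq F(D)$, then $cl(S)\subseteq D$.*

*Proof.* Let $E\subseteq D$ be $S$-rooted, and let $v\notin S$ be a sink of $D$. Then $v\notin E$, since otherwise it would be a sink of $E$. So $E\subseteq D^v$. This proves the first claim. It follows that $cl$ is monotone, which gives the second. For the third, the sinks removed on a route to $D$ lie outside $F(D)$, hence outside $S$. ∎

**Lemma 3.** *Let $Z$ be a set of sinks of $D\in\mathcal D$. Suppose every $S$ with $Z\subseteq S\subseteq F(D)$ is free. If $r\in L^2(F(D))$ integrates to zero over each member of $Z$, then*
$$r=\sum_{E\in\mathcal D:\ Z\subseteq E\subseteq D}r_E\,Q[D\setminus E]\qquad\text{for some }r_E\in\mathcal K_E.$$

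*Proof.* Induct on $|D|$, and then on the number of sinks outside $Z$. If there are none, then $r\in\mathcal K_D$. Otherwise let $u$ be such a sink.

The set $S=F(D)\setminus u$ is free. Lemma 2 and its proof give $cl(S)\subseteq D^u$. Hence $F(D^u)=F(D)\setminus u$. Members of $Z$ have no child in $D\cup\{Y\}$, so they belong to $D^u$ and are sinks there.

Put $O=D\setminus(D^u\cup\{u\})$. The factor $Q[O]$ does not depend on $Z$ or $u$. Apply the induction hypothesis to $D^u$ and $\int r\,du/Q[O]$, obtaining functions $r_E$ with $Z\subseteq E\subseteq D^u$. Let $\tilde r=\sum_Er_EQ[D\setminus E]$. No bidirected edge joins $O$ to $D^u$, so
$$\int\tilde r\,du=Q[O]\sum_Er_E\,Q[D^u\setminus E]=\int r\,du.$$
Also, $\tilde r$ integrates to zero over each $z\in Z$, because $r_E$ does and $Q[D\setminus E]$ does not depend on $z$. Now apply the induction hypothesis to $r-\tilde r$ and $Z\cup\{u\}$. ∎

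**Proof of Thm. 2.**

*1. The output is a schedule.* A candidate always exists: take the topologically last member of $D\setminus an(A)$. There are $O(k^2)$ closures to compute, each in time $O(k(k+e))$.

Write the visited sets as $dis(B)=D_m\supset\dots\supset D_0$, with $D_{i-1}=D_i^{v_i}$. Put $F_i=F(D_i)$ and $N_i=an(D_i\cup A)$. The candidate $v_i$ has no child in $N_i$. Hence $N_i\setminus v_i$ is ancestral and contains $N_{i-1}$. Downward induction gives
$$dis(N_i)=D_i,\qquad dis(N_i\setminus v_i)=D_{i-1}.$$
By (F2), $F_{i-1}$ separates $Y$ from the block $F_i\setminus(F_{i-1}\cup v_i)$, and $F_m$ separates $Y$ from $B\setminus F_m$. Weak union shows that the output is a schedule.

*2. (a) implies (b).* Lemma 1(ii) gives $\mathcal S\subseteq\mathcal S_\sigma$ for every schedule. By Thm. 1 and Prop. 2, it suffices to prove the reverse inclusion.

The density of $N_i$ is $Q[D_i]Q[N_i\setminus D_i]$, and the second factor does not depend on $v_i$. Therefore
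$$p(v_i\mid F_i\setminus v_i)=Q[D_i]/Q[D_i\setminus v_i].\tag{7}$$
Moreover, $q_{D_i}=\mathbb E[q\mid F_i]$ for $q\in\mathcal S$. For $q=\mathbb E_{\mathcal M}[h\mid B]$ this follows from (6) with $S=N_i$. The general case follows by density.

Take a nonzero $q\in\mathcal S_\sigma$ and put $q^{(i)}=\mathbb E[q\mid F_i]$. Then $q^{(m)}=q$ and $\mathbb E[q^{(i)}\mid F_i\setminus v_i]=q^{(i-1)}$. Let $i$ be least with $q^{(i)}\ne0$. Set $Z=\{v_i\}$ if $i>0$, and $Z=\emptyset$ otherwise.

By (7), $r=q^{(i)}Q[D_i]$ integrates to zero over each member of $Z$. The flag is true and free sets are closed under union, so Lemma 3 applies. The resulting $q'=\sum_E[r_E]\in\mathcal S$ has $q'_{D_i}=q^{(i)}$. It has $q'_{D_l}=0$ for $l<i$, since $v_i\notin D_l$. Thus $q-q'\in\mathcal S_\sigma$ is zero or has a larger least index. Iterating gives $q\in\mathcal S$.

*3. (b) implies (c),* because the uniform law is regular.

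*4. (c) implies (a).* Take $P(B)$ uniform and all $p_v=1$, so that $\mathcal S=\sum_E\mathcal K_E$. Choose nonzero real functions $\chi_u(u)$ with mean zero and $|\chi_u|\le1$. Put $\chi_S=\prod_{u\in S}\chi_u$.

If $S$ is free, then $\chi_S\in\mathcal K_{cl(S)}\subseteq\mathcal S$. If $S$ is not free, Lemma 2 shows that each $E\in\mathcal D$ has a sink outside $S$ or satisfies $S\not\subseteq F(E)$. Integrating over the offending variable gives $\chi_S\perp\mathcal K_E$. Hence $\chi_S\perp\mathcal S$.

Let $\sigma$ now be the schedule in (c). We claim that
$$\text{a nonempty }S\text{ is free}\iff\text{its last member in }\sigma\text{ is unmarked.}\tag{8}$$
If the last member is marked, then $\chi_S\notin\mathcal S_\sigma$, so $S$ is not free. If it is unmarked, then $f=1/4+\chi_S/8\in\mathcal S_\sigma$, and Thm. 1 gives $\Psi_\sigma(1,f)=1/4$. Were $S$ not free, $1+\chi_S$ would be admissible and would give $\Psi^*(1,f)\ge1/4+\mathbb E[\chi_S^2]/8$. This contradicts (c) and proves (8).

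A vertex that cannot be separated from $Y$ is unmarked. So (F3) and (8) give
$$E=dis(E)\subseteq an(\{u\}\cup A),\quad u\in F(E)\quad\Longrightarrow\quad\{u\}\text{ is free}.\tag{9}$$
With $E=D_0$, this shows that the test in step 3 of Alg. 1 passes.

Now let $D$ be any set met in the loop. The set $F(D)$ is free. Let $v$ be its last member in $\sigma$. By (8), $\{v,u\}$ is free for every $u\in F(D)$. By Lemma 2, $cl(\{v,u\})\subseteq D$. It remains to find a candidate with the same property as $v$.

If $v\notin D$, then $cl(\{v,u\})$ is $\{u\}$-rooted, so $\{u\}$ is free. If $v\in an(A)$, then $\{u\}$ is free by (9) with $E=cl(\{v,u\})$. In either case all subsets of $F(D)$ are free, and every candidate passes.

Otherwise $v\in D\setminus an(A)$. Take a directed path $v=w_0\to\dots\to w_t$ ending at a candidate, allowing $t=0$. No $w_l$ is a proper ancestor of $v$, of itself, or of $Y$. Thus, if $w_l\in F(D)$, freeness of $\{v,w_l\}$ forces $w_l\in cl(\{v,w_l\})\subseteq D$. For $l>0$ this gives $w_{l-1}\in F(D)$. Backward induction from $w_t$ covers the whole path.

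For $u\in F(D)$, let
$$E=cl(\{v,u\})\cup\bigcup_lcl(\{v,w_l\}).$$
Then $E=dis(E)$ and $u\in F(E)$. Since $E$ contains the path, its sinks lie in $\{w_t,u\}$. Hence $\{w_t,u\}$ is free, and the candidate $w_t$ passes. ∎

**Proof of Thm. 3.**

(a) Functions of $A$ belong to $\mathcal S$. In (4) for $f_x^\ell$, substitute $q=\bar p(x,1\mid A)+q'$. The lower constraints on $q'$ have absolute value at most $\delta$. The feasible polyhedron contains no line, so some vertex is optimal. Each vertex solves one of finitely many nonsingular linear systems whose matrices depend only on $\mathcal S$. Hence there is an optimizer $q_x$ with
$$\|q_x-\bar p(x,1\mid A)\|_\infty\le\kappa\delta,$$
where $\kappa$ does not depend on the policy.

Take the model of Lemma 1(iii) and a linear right inverse of $h\mapsto\mathbb E[h\mid B]$. We obtain $h_x(A,U_Y)=\bar p(x,1\mid A)+O(\delta)$ with $\mathbb E[h_x\mid B]=q_x$. For small $\delta$, we have $h_x>0$ and $\sum_xh_x<1$.

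Using fresh noise, draw $J=x$ with probability $h_x$, and $J=\text{none}$ otherwise. Define $Y_x=\mathbb 1\{J=x\}$. The assumed edges allow $X$ to read $B$ and all exogenous parents of $Y$, and hence $J$.

If $J=x$, set $X=x$ with probability $P(x,1\mid b)/q_x(b)$. Otherwise use the cyclically next treatment, which yields $Y=0$. The diverted conditional mass is at most $(\kappa+1)\delta$, which is below every $P(x',0\mid b)$ for small $\delta$. If $J=\text{none}$, distribute $X$ to fill the remaining cells with $Y=0$. Their total mass is $1-\sum_xq_x(b)$, as required.

This SCM reproduces $P$. Its policy value is $\sum_x\mathbb E[\pi_xq_x]$, the lower endpoint. Exchanging the labels of $Y$ attains the upper endpoint with the same covariate model. A coin shared by $X$ and $Y$ mixes the two constructions and attains every intermediate value.

(b) Any feasible $q$ and admissible $\gamma$ satisfy $\mathbb E[\pi_xq]=\mathbb E[\gamma q]\ge\mathbb E[\gamma f_x^\ell]$. It remains to attain $\Psi_\sigma$.

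Let $g_j$ and $1-\bar g_j$ be the recursions for $f_x^\ell$ and $f_x^u$. Backward induction gives $g_j\le\mathbb E[Y_x\mid B_{\le j}]\le\bar g_j$. Start at $t=|F_0|$ with $q_t=g_t$. For $j>t$, proceed as follows.

- If $j\in I$, set $q_j=q_{j-1}$. This lies in $[g_{j-1},\bar g_{j-1}]\subseteq[g_j,\bar g_j]$.
- If $j\notin I$, write $q_{j-1}=(1-\theta)g_{j-1}+\theta\bar g_{j-1}$ with $\theta(B_{<j})\in[0,1]$, and set $q_j=(1-\theta)g_j+\theta\bar g_j$.

The $q_j$ form a martingale, and $q_k\in\mathcal S_\sigma=\mathcal S$ is feasible. Since $c_j=\pi_x$ for $j\ge t$, equation (2) gives $\Psi_\sigma=\mathbb E[\pi_xg_t]=\mathbb E[\pi_xq_k]$. ∎

### B.3 Proof for Sec. 4

**Proof of Thm. 4.** Fix a fold and condition on its training data. Define $g_j^d$ by the recursion for $g_j$, replacing each supremum by evaluation at $\hat d_j$. Define $\Psi^d$ by (5) with $g_j^d$ in place of $g_j$. Since $g^d_j\le g_j$ and $c_0,a_j\ge0$, we have $\Psi^d\le\Psi_\sigma$. Let $\Delta$ be the average of $\Psi_\sigma-\Psi^d$ over folds.

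Telescoping $\mathbb E[\hat\gamma_jg_j^d]$ gives the exact identity
$$\mathbb E[\hat\varphi]-\Psi^d=\sum_{j\in I}\mathbb E\left[\hat\gamma_{j-1}\left(\frac{e_j(\hat d_j\mid B_{<j})}{\hat e_j(\hat d_j\mid B_{<j})}-1\right)\big(g^d_{j-1}-\hat\mu_j\big)\right].\tag{10}$$

For $j\in I$, put $\eta_j=\max_{b_j}|\hat g_j-g_j|$ and $\Gamma_j=g_{j-1}-g_j(B_{<j},\hat d_j)$. Positivity gives $\|\eta_j\|_2=O(\epsilon_g)$. Also $0\le\Gamma_j\le2\eta_j$ and $|\hat\mu_j-g_{j-1}|\le\eta_j$.

At a marked position,
$$g_{j-1}-g^d_{j-1}=\Gamma_j+(g_j-g_j^d)(B_{<j},\hat d_j).$$
At an unmarked position the difference is averaged. Positivity and induction therefore give
$$\|g_l-g_l^d\|_p=O\Big(\sum_{j\in I}\|\Gamma_j\|_p\Big),\qquad p=1,2.$$
By Cauchy–Schwarz, (10) is $O(\epsilon_e\epsilon_g)$. By (5), $\Psi_\sigma-\Psi^d=O(\sum_j\mathbb E\Gamma_j)=O(\epsilon_g)$.

Under the margin condition,
$$\mathbb E\Gamma_j\le t\,P(0<\Gamma_j\le t)+\mathbb E[\Gamma_j^2]/t=O(t^{1+\alpha}+\epsilon_g^2/t).$$
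Taking $t=\epsilon_g^{2/(2+\alpha)}$ gives the stated rate.

The score $\hat\varphi$ is bounded, so its held-out average differs from its mean by $O_P(n^{-1/2})$. Finally, unique maximizers $d_j$ and consistent fits give $P(\hat d_j\ne d_j)\to0$ in probability. Hence $\|\hat\varphi-\varphi\|_2\to0$ in probability, where $\varphi$ uses the true nuisances. Chebyshev's inequality on each fold replaces the centred average of $\hat\varphi$ by that of $\varphi$, up to $o_P(n^{-1/2})$. The central limit theorem completes the proof. ∎
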